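\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}[1]{\par\smallskip\noindent\hspace{1em}\textbf{\itshape Proof of #1:}}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{A Single-Supermartingale Proof for $L_1$-Based Adaptive Identification with Saturated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saturated outputs and outliers often occur together, and Zheng and Guo designed a two-step weighted least absolute deviation algorithm for this situation. Their main theorem bounds its squared estimation error almost surely by $O(\log\lambda_{\max}/\lambda_{\min})$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of the information matrix. We give a short proof of this theorem, for the same algorithm and under the same assumptions. We show that one explicit function of the two estimates and the two gain matrices is a nonnegative supermartingale. It is therefore bounded, and taking its logarithm gives the theorem. The only probabilistic tools are Hoeffding's lemma and Ville's inequality. The two prediction theorems of Zheng and Guo follow in a few lines, the second with weaker noise conditions and a smaller remainder.
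\end{abstract}

\section{Introduction}

Many systems reveal their output exactly only while it stays in a known interval. A sensor has a finite range, and a judicial sentence must lie within statutory limits. When such data also contain outliers, it is natural to identify the system by an $\ell_1$ criterion. When they arise in a feedback loop, the analysis can assume neither independence nor persistent excitation (PE) of the regressors.

Least absolute deviation estimation from censored data was studied offline by Powell \cite{powell}. The benchmark for dependent regressors is due to Lai and Wei \cite{laiwei}, who obtained the rate $\log\lambda_{\max}/\lambda_{\min}$ for least squares in linear models. Projected quasi-Newton recursions of $\ell_2$ type were shown to converge without PE for binary observations in \cite{zzg}, and a two-step version attains the Lai--Wei rate for saturated observations \cite{zhangguo}. Zheng and Guo \cite{zg} then introduced the two-step weighted least absolute deviation (TSWLAD) algorithm and proved this rate for it. That is the theorem we reprove.

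The proof in \cite{zg} splits each innovation into its conditional mean and a noise term, expands a quadratic Lyapunov function, and sums over time. This is done once for each step of the algorithm and produces six martingale sums. They are controlled by an asymptotic martingale estimate from \cite{chenguo}, together with a determinant lemma from \cite{laiwei} and a square-summability lemma from \cite{guo95}. Three further lemmas, each proved by cases, describe the conditional means. The same scheme is used in the later work on quantized observations \cite{zjlg}, and we know of no other proof of the theorem.

Our argument draws on several known ideas. In the analysis of the online Newton step \cite{hak}, a bounded gradient is kept whole and the second-order term is charged to a determinant. In \cite{onebit} this was applied to a single recursion with logistic one-bit data, where Bernstein's inequality and peeling give a bound of order $\log k$. Supermartingales of the form ``determinant times exponential of a quadratic'' are familiar from the method of mixtures \cite{pls,aps}. Exponential martingale bounds have also been combined with pathwise inequalities for recursive estimators \cite{dvw,cqrz}. Finally, adding Lyapunov functions with unequal weights is a standard way to treat a cascade \cite{khalil}.

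The contributions of this paper are the following.
\begin{enumerate}
\item We exhibit one supermartingale that controls both steps of the TSWLAD algorithm. It is verified by a one-step calculation, which replaces all six martingale estimates, the square-summability lemma, and the separate convergence analysis of the first step.
\item We write the innovation by one formula, valid in all three saturation regimes, from which every property we need follows by the mean value theorem.
\item We recover the prediction theorems of \cite{zg}, and we obtain an error bound that holds with high probability at all times simultaneously.
\end{enumerate}

Section \ref{results} recalls the model and the algorithm and states the theorems. Section \ref{proofs} proves them, with the calculation on the innovation placed in the Appendix. Section \ref{conclusion} concludes.

\section{The main results}\label{results}

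The model, the assumptions and the algorithm below are those of \cite{zg}. Numbered statements of \cite{zg} are cited from its arXiv version.

\subsection{Problem formulation}

An unknown vector $\theta\in\mathbb{R}^d$ is to be estimated online from regressors $\phi_k\in\mathbb{R}^d$ and scalar observations
\begin{equation}
y_{k+1}=S_k(\phi_k^{\T}\theta+\varepsilon_{k+1}),\qquad k\ge0,
\end{equation}
where $\varepsilon_{k+1}$ is noise and
\begin{equation}
S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k.\end{cases}
\end{equation}
A prediction $\hat y_{k+1}$ incurs the loss $b_k|y_{k+1}-\hat y_{k+1}|$, with a given weight $b_k$.

\subsection{Notations and assumptions}

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $|A|$ for the determinant of a matrix $A$, and $\I_{[\cdot]}$ for an indicator. For $Q>0$, let $\|x\|_Q^2=x^{\T}Qx$. All sequences are adapted to a filtration $\{\F_k\}$, so a quantity with index $k$ is $\F_k$-measurable, and $\E_k=\E[\,\cdot\mid\F_k]$. Constants in $O(\cdot)$ may depend on the sample path.

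\begin{assumption}\label{A1}
The sequence $\{\phi_k\}$ is bounded, and $\theta$ lies in the interior of a known compact convex set $D\subseteq\mathbb{R}^d$.
\end{assumption}

We fix a bounded adapted sequence $C_k\ge\sup_{x\in D}|\phi_k^{\T}x|$.

\begin{assumption}\label{A2}
The thresholds and weights are known. There is a constant $M>0$ such that, almost surely, for all $k$,
\[
L_k\le l_k\le u_k\le U_k,\quad L_k<U_k,\quad \max\{l_k,-u_k\}\le M,
\]
and $0<\inf_k b_k\le\sup_k b_k\le1$.
\end{assumption}

The condition $L_k<U_k$ is the exclusion made in \cite{zg} of the case in which all four thresholds coincide.

\begin{assumption}\label{A3}
Given $\F_k$, the noise $\varepsilon_{k+1}$ has a known distribution function $F_{k+1}$ with $F_{k+1}(0)=\frac12$ and with a continuous density $f_{k+1}$. For some constant $C\ge\sup_kC_k$, almost surely
\[
0<\inf f_{k+1}(x)\le\sup f_{k+1}(x)<\infty,
\]
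both extrema being over $k\ge0$ and $|x|\le\max\{2C,C+M\}$.
\end{assumption}

\subsection{Adaptive identification algorithm}

Let $\Pi_Q(x)$ be the point of $D$ nearest to $x$ in $\|\cdot\|_Q$. Put $r_k=\max\{2C_k,C_k+l_k,C_k-u_k\}$, and define the innovation at a point $x\in\mathbb{R}$ by
\begin{equation}\label{nu}
\begin{aligned}
\nu_{k+1}(x)={}&\sgn[y_{k+1}-S_k(x)]\\
&+F_{k+1}(u_k-x)\I_{[S_k(x)=U_k]}\\
&-[1-F_{k+1}(l_k-x)]\I_{[S_k(x)=L_k]}.
\end{aligned}
\end{equation}
The TSWLAD algorithm starts from any $\bar\theta_0,\theta_0\in D$ and $\bar P_0,P_0>0$. It uses adapted sequences $\{\bar\mu_k\}$ and $\{\mu_k\}$, each with positive infimum and finite supremum. Write $\bar x_k=\phi_k^{\T}\bar\theta_k$, $x_k=\phi_k^{\T}\theta_k$ and $d_k=\bar x_k-x_k$.

\textbf{Step 1} (preliminary estimate). With $\bar v_{k+1}=\nu_{k+1}(\bar x_k)$ and $\bar\beta_k=\inf_{|x|\le r_k}f_{k+1}(x)$,
\begin{equation}\label{step1}
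\begin{aligned}
\bar\theta_{k+1}&=\Pi_{\bar P_{k+1}^{-1}}\{\bar\theta_k+\bar a_kb_k\bar P_k\phi_k\bar v_{k+1}\},\\
\bar P_{k+1}&=\bar P_k-\bar a_k\bar\beta_kb_k^2\bar P_k\phi_k\phi_k^{\T}\bar P_k,\\
\bar a_k&=(\bar\mu_k+\bar\beta_kb_k^2\phi_k^{\T}\bar P_k\phi_k)^{-1}.
\end{aligned}
\end{equation}

\textbf{Step 2} (accelerated estimate). The quantities $\theta_{k+1}$, $P_{k+1}$ and $a_k$ are given by \eqref{step1} with all bars removed, where $v_{k+1}=\nu_{k+1}(x_k)$ and, for $d_k\ne0$,
\begin{equation}\label{beta}
\beta_k=\begin{cases}
\frac{F_{k+1}(l_k-x_k)-F_{k+1}(l_k-\bar x_k)}{d_k},&S_k(x_k)=L_k,\\[3pt]
\frac{F_{k+1}(u_k-x_k)-F_{k+1}(u_k-\bar x_k)}{d_k},&S_k(x_k)=U_k,\\[3pt]
\frac{1-2F_{k+1}(x_k-\bar x_k)}{d_k},&\text{otherwise}.
\end{cases}
\end{equation}
For $d_k=0$, the three values are $f_{k+1}(l_k-x_k)$, $f_{k+1}(u_k-x_k)$ and $2f_{k+1}(0)$.

\subsection{The main theorems}

Let $\tilde\theta_k=\theta-\theta_k$, and let $\lambda_{\max}(k)$ and $\lambda_{\min}(k)$ be the extreme eigenvalues of $P_0^{-1}+\sum_{i=0}^k\phi_i\phi_i^{\T}$. Inside $O(\cdot)$ we read $\log\lambda_{\max}(k)$ as $\max\{1,\log\lambda_{\max}(k)\}$. This matters only if $\lambda_{\max}(k)$ never exceeds $1$, where some such convention is needed (take $\phi_k\equiv0$ and $P_0=I$).

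\begin{theorem}[{\cite[Theorem 1]{zg}}]\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold. Then, as $k\to\infty$,
\begin{equation}
\|\tilde\theta_{k+1}\|^2=O\left(\frac{\log\lambda_{\max}(k)}{\lambda_{\min}(k)}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

In particular, $\theta_k\to\theta$ almost surely under the Lai--Wei condition $\log\lambda_{\max}(k)=o(\lambda_{\min}(k))$. The next two theorems concern the predictor $\hat y_{k+1}=S_k(x_k)$ and its regret $R_k=b_k|S_k(\phi_k^{\T}\theta)-\hat y_{k+1}|$.

\begin{theorem}[{\cite[Theorem 2]{zg}}]\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold with $L_k=l_k$ and $U_k=u_k$. Then
\begin{equation}
\frac1n\sum_{k=1}^nR_k=O\left(\sqrt{\frac{\log\lambda_{\max}(n)}{n}}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{theorem}\label{T3}
In the setting of Theorem \ref{T2}, suppose that $\sigma_k^2=\E_k\varepsilon_{k+1}^2$ is almost surely bounded in $k$. Then $E_n=\frac1n\sum_{k<n}b_k|y_{k+1}-\hat y_{k+1}|$ satisfies
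\begin{equation}
E_n\le\sqrt{\frac1n\sum_{k<n}b_k^2\sigma_k^2}+o\left(\frac{\log n}{\sqrt n}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{T3} implies \cite[Theorem 3]{zg}, which has the remainder $O((\log\log n/n)^{1/4})$ and assumes martingale difference noise with bounded conditional moments of an order above four.
\end{remark}

\section{Proofs of the main theorems}\label{proofs}

For Step 2, put
\begin{equation}
\begin{gathered}
e_k=\phi_k^{\T}\tilde\theta_k,\qquad V_k=\tilde\theta_k^{\T}P_k^{-1}\tilde\theta_k,\qquad \gamma_k=b_k/\mu_k,\\
\rho_k=\gamma_k^2\mu_k\beta_k,\qquad \xi_{k+1}=\gamma_ke_k(\beta_ke_k-2v_{k+1}).
\end{gathered}
\end{equation}
Bars denote the same quantities for Step 1; for example, $\bar e_k=\phi_k^{\T}(\theta-\bar\theta_k)$. The Lyapunov functions $V_k$ and $\bar V_k$ are the usual ones, also used in \cite{zg}. Let $H_k=2\sup_{|x|\le r_k}f_{k+1}(x)$.

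The proof of Theorem \ref{T1} quotes only three textbook facts.

\begin{lemma}\label{facts}
(a) (Projection \cite{cheney}.) If $y\in D$, then $\|y-\Pi_Q(x)\|_Q\le\|y-x\|_Q$ for all $x\in\mathbb{R}^d$.

(b) (Hoeffding's lemma \cite{hoeffding}.) If $|X-c|\le w$, where $c$ and $w$ are finite and $\F_k$-measurable, then $\E_k\exp X\le\exp(\E_kX+w^2/2)$.

(c) (Ville's inequality \cite{ville}.) A nonnegative supermartingale with $Y_0=1$ satisfies $\mathbb{P}(\sup_nY_n>1/\delta)\le\delta$ for every $\delta>0$. In particular, it is almost surely bounded.
\end{lemma}

The next lemma contains everything we use about the saturation and the noise. It plays the role of \cite[Lemmas 6--8]{zg}, and it is proved from scratch in the Appendix.

\begin{lemma}\label{innov}
Almost surely, $|v_{k+1}|\le1$, $|\bar v_{k+1}|\le1$, $\bar\beta_k\le\beta_k\le H_k$, and
\begin{equation}\label{means}
\bar e_k\,\E_k\bar v_{k+1}\ge\bar\beta_k\bar e_k^2,\qquad
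|\E_kv_{k+1}-\beta_ke_k|\le H_k|\bar e_k|.
\end{equation}
\end{lemma}

Because the innovation is bounded, the decrease of $|P_k|$ pays for the second-order part of the update on every sample path.

\begin{lemma}\label{onestep}
If $0<s\le\mu_k\beta_k$, then
\begin{equation}\label{mult}
|P_{k+1}|\exp(sV_{k+1})\le|P_k|\exp(sV_k+s\xi_{k+1}).
\end{equation}
The same statement holds with bars.
\end{lemma}

\pf{Lemma \ref{onestep}}
The recursion for $P_k$ and the matrix inversion formula give
\begin{equation}\label{inv}
P_{k+1}^{-1}=P_k^{-1}+\rho_k\phi_k\phi_k^{\T},\qquad a_kb_kP_k\phi_k=\gamma_kP_{k+1}\phi_k.
\end{equation}
Let $q=\phi_k^{\T}P_{k+1}\phi_k\ge0$. By Lemma \ref{facts}(a),
\begin{align}
V_{k+1}&\le\|\tilde\theta_k-\gamma_kP_{k+1}\phi_kv_{k+1}\|_{P_{k+1}^{-1}}^2\notag\\
&=V_k+\rho_ke_k^2-2\gamma_ke_kv_{k+1}+\gamma_k^2qv_{k+1}^2\notag\\
&\le V_k+\xi_{k+1}+\gamma_k^2q,\label{V}
\end{align}
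since $\rho_k=b_k\gamma_k\beta_k\le\gamma_k\beta_k$ and $|v_{k+1}|\le1$. Taking determinants in $P_k^{-1}=P_{k+1}^{-1}-\rho_k\phi_k\phi_k^{\T}$ gives
\begin{equation}\label{det}
|P_{k+1}|=|P_k|(1-\rho_kq)\le|P_k|\exp(-\rho_kq).
\end{equation}
As $s\gamma_k^2\le\rho_k$, inequalities \eqref{V} and \eqref{det} yield \eqref{mult}. The calculation for Step 1 is identical. \done

We now join the two steps. Fix an integer $m\ge2$, and let $\Omega_n^m$ be the event that
\begin{equation}\label{regular}
\gamma_k,\ \bar\gamma_k,\ \mu_k,\ \bar\mu_k,\ \bar\beta_k,\ H_k\in[1/m,m]
\end{equation}
for all $k<n$. These events decrease in $n$, and $\Omega_{k+1}^m\in\F_k$. They are needed only because the bounds in the assumptions may be random.

\begin{lemma}\label{key}
Let $t=m^{-10}$, $\Delta_k=t^2e_k^2+t\bar e_k^2$, and
\begin{equation}\label{Z}
Z_n=|P_n|\,|\bar P_n|\exp\Big(t^2V_n+t\bar V_n+\frac1{4m^2}\sum_{k<n}\Delta_k\Big).
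\end{equation}
Then $Y_n=\I_{[\Omega_n^m]}Z_n/Z_0$ is a nonnegative supermartingale with $Y_0=1$.
\end{lemma}

\pf{Lemma \ref{key}}
Outside $\Omega_{k+1}^m$ we have $Y_{k+1}=0$, so it suffices to show that $\E_kZ_{k+1}\le Z_k$ on this event. There $\beta_k\in[1/m,m]$ by Lemma \ref{innov}. Hence Lemma \ref{onestep} applies to Step 2 with $s=t^2$ and to Step 1 with $s=t$. Multiplying the two inequalities, we get
\begin{equation}\label{ratio}
Z_{k+1}\le Z_k\exp\Big(X+\frac{\Delta_k}{4m^2}\Big),\quad X=t^2\xi_{k+1}+t\bar\xi_{k+1}.
\end{equation}
By \eqref{means} and \eqref{regular},
\begin{align*}
\E_k\bar\xi_{k+1}&\le-\bar\gamma_k\bar\beta_k\bar e_k^2\le-m^{-2}\bar e_k^2,\\
\E_k\xi_{k+1}&=-\gamma_k\beta_ke_k^2+2\gamma_ke_k(\beta_ke_k-\E_kv_{k+1})\\
&\le-m^{-2}e_k^2+2m^2|e_k\bar e_k|.
\end{align*}
Since $2t^2|e_k\bar e_k|\le\sqrt t\,\Delta_k$, it follows that
\[
\E_kX\le(-m^{-2}+m^2\sqrt t\,)\Delta_k.
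\]
Moreover, $X$ differs from an $\F_k$-measurable variable by at most $w=2m(t^2|e_k|+t|\bar e_k|)$, and $w^2/2\le4m^2t\Delta_k$. So Lemma \ref{facts}(b) gives
\[
\log\E_k\exp X\le\Big(-1+\frac1m+\frac4{m^6}\Big)\frac{\Delta_k}{m^2}\le-\frac{\Delta_k}{4m^2}.
\]
Together with \eqref{ratio}, this proves the lemma. \done

\pf{Theorem \ref{T1}}
Since $r_k\le\max\{2C,C+M\}$, the assumptions show that almost every sample path satisfies \eqref{regular} for some $m$ and all $k$. Apply Lemmas \ref{key} and \ref{facts}(c) to each of the countably many values of $m$. For almost every path we obtain an $m$ such that \eqref{regular} always holds and $\sup_nZ_n<\infty$.

On such a path $\rho_k,\bar\rho_k\in[m^{-4},m^4]$. By \eqref{inv}, the eigenvalues of $P_{k+1}^{-1}$ and $\bar P_{k+1}^{-1}$ are at most $\|\bar P_0^{-1}\|+m^4\lambda_{\max}(k)$. Taking logarithms in \eqref{Z} and dropping nonnegative terms therefore gives
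\begin{equation}\label{final}
V_{k+1}+\sum_{i=0}^ke_i^2=O(\log\lambda_{\max}(k)).
\end{equation}
By \eqref{inv} again, $V_{k+1}\ge m^{-4}\lambda_{\min}(k)\|\tilde\theta_{k+1}\|^2$, and the theorem follows. \done

\begin{remark}
Suppose that \eqref{regular} holds almost surely for all $k$ with one deterministic $m$. Then Lemmas \ref{key} and \ref{facts}(c) show that, with probability at least $1-\delta$, for all $n$,
\[
V_n\le V_0+m^{10}\bar V_0+m^{20}\log\frac{|P_0|\,|\bar P_0|}{\delta\,|P_n|\,|\bar P_n|}.
\]
The powers of $m$ were chosen to keep the calculation short and have not been optimized.
\end{remark}

\pf{Theorem \ref{T2} and Theorem \ref{T3}}
Here $S_k$ is $1$-Lipschitz, so $R_k\le|e_k|$. Theorem \ref{T2} follows from \eqref{final} and the Cauchy--Schwarz inequality.

For Theorem \ref{T3}, let $\omega_{k+1}=b_k(|\varepsilon_{k+1}|-\E_k|\varepsilon_{k+1}|)$. Since $\E_k|\varepsilon_{k+1}|\le\sigma_k$,
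\begin{equation}\label{split}
b_k|y_{k+1}-\hat y_{k+1}|\le b_k\sigma_k+|e_k|+\omega_{k+1}.
\end{equation}
We average the three terms over $k<n$. The first average is at most $(\frac1n\sum_{k<n}b_k^2\sigma_k^2)^{1/2}$. The second is $O(\sqrt{\log n/n})$ by \eqref{final}, because $\lambda_{\max}(n)=O(n)$.

For the third, recall that a series of martingale differences converges almost surely when the sum of its conditional variances is almost surely finite \cite{hallheyde}. As $\E_k\omega_{k+1}=0$ and $\E_k\omega_{k+1}^2\le\sigma_k^2$, this applies to $\sum_{k\ge2}\omega_{k+1}/(\sqrt k\log k)$. By Kronecker's lemma, the third average is $o(\log n/\sqrt n)$. \done

\section{Conclusion}\label{conclusion}

We have derived the convergence theorem of Zheng and Guo from the boundedness of one supermartingale. In \eqref{Z}, the determinants absorb the second-order terms of the updates. The unequal weights $t^2$ and $t$ absorb the coupling between the two steps, and the smallness of $t$ absorbs the noise. The observation model enters the proof of Theorem \ref{T1} only through Lemma \ref{innov}, so the argument applies to any pair of recursions of the form \eqref{step1} with those properties. We have not treated the iterated-logarithm refinement under PE stated in \cite[Corollary 1]{zg}. Unbounded innovations, such as those allowed in \cite{zhangguo}, would also need a further argument.

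\appendices
\section{}

\pf{Lemma \ref{innov}}
Fix $k$ and omit the time index from $S$, $F$, $f$, $\nu$ and the thresholds. Let $x$ be either $x_k$ or $\bar x_k$, so that $|x|\le C_k$. Let $c$ be the point of $[l,u]$ nearest to $x$. Put $\kappa=2$ if $L<S(x)<U$, and $\kappa=1$ otherwise. Both $c$ and $\kappa$ are $\F_k$-measurable.

The unsaturated output $z=\phi_k^{\T}\theta+\varepsilon_{k+1}$ has a conditional density, so $z\ne c$ almost surely. Since $L<U$, the value of $\sgn[S(z)-S(x)]$ is then
\[
\begin{cases}
1-\I_{[z<c]},&\text{if }S(x)=L\quad(\text{here }c=l),\\
-\I_{[z<c]},&\text{if }S(x)=U\quad(\text{here }c=u),\\
1-2\I_{[z<c]},&\text{otherwise}\quad(\text{here }c=x).
\end{cases}
\]
Substituting in \eqref{nu} and using $F(0)=\frac12$, we obtain in every case
\begin{equation}\label{onebitform}
\nu(x)=\kappa\big(F(c-x)-\I_{[z<c]}\big).
\end{equation}
Thus $|\nu(x)|\le1$, because $F(c-x)=\frac12$ when $\kappa=2$. Also $\E_k\nu(x)=G(\phi_k^{\T}\theta)$, where
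\[
G(p)=\kappa\big(F(c-x)-F(c-p)\big),\qquad G(x)=0.
\]
Either $c=x$, or $x<c=l$, or $u=c<x$, so $|c|\le\max\{C_k,l,-u\}$. For $|p|\le C_k$ we therefore have $|c-p|\le r_k$, and
\begin{equation}\label{slope}
G'(p)=\kappa f(c-p)\in[\bar\beta_k,H_k].
\end{equation}
The points $x_k$, $\bar x_k$ and $\phi_k^{\T}\theta$ all lie in $[-C_k,C_k]$, so \eqref{slope} bounds every secant slope of $G$ between them.

Taking $x=\bar x_k$ gives $\E_k\bar v_{k+1}=\bar g\,\bar e_k$ with $\bar g\ge\bar\beta_k$, which is the first inequality in \eqref{means}.

Now take $x=x_k$. Definition \eqref{beta} says that $\beta_k=G(\bar x_k)/d_k$, or $\beta_k=G'(x_k)$ if $d_k=0$. Hence $\beta_k\in[\bar\beta_k,H_k]$ and $G(\bar x_k)=\beta_kd_k=\beta_k(e_k-\bar e_k)$. For some $g\in[\bar\beta_k,H_k]$,
\[
\E_kv_{k+1}=G(\bar x_k)+g\,\bar e_k=\beta_ke_k+(g-\beta_k)\bar e_k,
\]
which gives the second inequality in \eqref{means}. \done

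\begin{thebibliography}{99}

\bibitem{powell} J. L. Powell, ``Least absolute deviations estimation for the censored regression model,'' \emph{J. Econometrics}, vol. 25, pp. 303--325, 1984.

\bibitem{laiwei} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol. 10, no. 1, pp. 154--166, 1982.

\bibitem{zzg} L. Zhang, Y. Zhao, and L. Guo, ``Identification and adaptation with binary-valued observations under non-persistent excitation condition,'' \emph{Automatica}, vol. 138, 110158, 2022.

\bibitem{zhangguo} L. Zhang and L. Guo, ``Adaptive identification with guaranteed performance under saturated observation and nonpersistent excitation,'' \emph{IEEE Trans. Autom. Control}, vol. 69, no. 3, pp. 1584--1599, 2024.

\bibitem{zg} X. Zheng and L. Guo, ``$L_1$-based adaptive identification with saturated observations,'' \emph{IEEE Trans. Autom. Control}, vol. 70, no. 9, pp. 5836--5847, 2025; arXiv:2412.10695.

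\bibitem{chenguo} H. F. Chen and L. Guo, \emph{Identification and Stochastic Adaptive Control}. Birkh\"auser, 1991.

\bibitem{guo95} L. Guo, ``Convergence and logarithm laws of self-tuning regulators,'' \emph{Automatica}, vol. 31, no. 3, pp. 435--450, 1995.

\bibitem{zjlg} X. Zheng, Y. Jin, Y. Liu, and L. Guo, ``$\ell_1$-based adaptive identification under quantized observations with applications,'' arXiv:2510.18738, 2025.

\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol. 69, pp. 169--192, 2007.

\bibitem{onebit} L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou, ``Online stochastic linear optimization under one-bit feedback,'' arXiv:1509.07728, 2015.

\bibitem{pls} V. H. de la Pe\~na, T. L. Lai, and Q.-M. Shao, \emph{Self-Normalized Processes}. Springer, 2009.

\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol. 24, 2011.

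\bibitem{dvw} J. de Vilmarest and O. Wintenberger, ``Stochastic online optimization using Kalman recursion,'' arXiv:2002.03636, 2020.

\bibitem{cqrz} F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, ``Self-normalized martingales and uniform regret bounds for linear regression,'' arXiv:2605.01628, 2026.

\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{cheney} W. Cheney, \emph{Analysis for Applied Mathematics}. Springer, 2001.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{ville} J. Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{hallheyde} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\end{thebibliography}
\end{document}
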